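# "Come back once more": The value of repeated deferrals in work conserving loss systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service system with no waiting room can tell a customer who finds all $K$ servers busy when to return. If she is turned away again, it can name another time. How much is each further deferral worth, and how many deferrals replace a waiting room? We answer these questions for work conserving policies, Poisson arrivals, and a fixed bound on the total deferral time. Service times may follow any distribution with a bounded hazard rate, a finite third moment, and a mildly regular density.

At critical load, with a fixed number $r$ of deferrals per customer and no cap on the number of deferred customers, the optimal blocking probability is of order $K^{-1+\frac12(2/3)^r}$. If $r$ may grow with $K$, the order $1/K$ of an M/M/$K$ queue with bounded waiting is reached exactly when $r\ge \log_{3/2}\log K-O(1)$. Evenly spaced rearrivals need $\Omega(\log K)$ deferrals. More generally, we determine the least possible sum of idle capacity and lost work, up to multiplicative and additive constants, for every arrival rate, every $r$, and every cap.

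## I. Introduction

A deferral is weaker than a place in a queue. A waiting customer can be called as soon as a server is free, whereas a deferred customer returns at a time fixed in advance. If rearrivals are scheduled densely, many of them find the system full. If they are scheduled sparsely, servers stay idle while customers are away.

Kagrecha and Nair [1] formulated this problem for the Erlang B system with one deferral per job. They analysed the DSRT policy, which spaces rearrivals evenly. They asked whether deferrals can beat the $1/\sqrt K$ blocking probability of the Halfin–Whitt regime, and what lower bounds hold for all policies. Behind both questions is a more basic one: how well can return times substitute for a queue?

We allow $r$ deferrals per job and general service times, under the regularity assumption (1) below. We keep the other rules of [1], in particular work conservation. Our main contribution is a policy and a lower bound that match up to constants. At critical load, with no cap on the number of deferred jobs, the optimal blocking probabilities for $r=0,1,2,3,\dots$ have orders
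$$K^{-1/2},\quad K^{-2/3},\quad K^{-7/9},\quad K^{-23/27},\quad\dots$$
These exponents do not depend on the service distribution, even if the operator observes elapsed service times. For every fixed $r\ge2$, even spacing is worse by a power of $K$.

The exponents have a simple explanation. Spacing rearrivals $n/K$ apart keeps about $n$ servers idle, and this idleness takes time $n^2/K$ to build up. A *session* of $n$ such rearrivals therefore costs $n^3/K$ units of idle server time and blocks $O(1)$ of them. Few jobs need another deferral, so the system can afford occasional sessions with much wider spacing for those jobs. Equalizing the costs of successive levels gives $n_{j+1}\approx n_j^{3/2}$. Our lower bound shows that no adaptive policy escapes this recursion.

Section II gives the model and the results. Section III proves estimates that hold under every policy. Section IV constructs and analyses our policy, and Section V proves the lower bounds.

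*Related literature:* The closest work is [1], which evaluates two policies exactly and studies their scaling numerically. Many-server loss systems with retrials are studied in [2], [3], where retrials are slow and outside the operator's control. Finite retry budgets are studied in [4] under an independence approximation. The natural benchmark is the M/M/$K$ queue with deterministic patience, whose loss probability at critical load is of order $1/K$ [5], [6]. The papers [7], [8] ask how much knowledge of the future keeps costs bounded; our operator has none.

For general service times we use two known ideas: the hazard rate compensator of the departure process [9], and a renewal representation in terms of an infinite-server system [10]. Steady state estimates for first-come-first-served many-server queues appear in [11], [12]. Ours must hold under arbitrary adaptive rearrivals, and need a different stability argument. The passage from $\log K$ to $\log\log K$ resembles that in balanced allocations [13], although here a job probes only one instant per attempt.

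## II. Model and Preliminaries

### A. The model

There are $K$ servers, initially idle. Fresh jobs arrive as a Poisson process of rate $\lambda$. Service times are i.i.d. copies of $S$, with mean 1, tail $\bar F$, and right-continuous density $f$ of bounded variation. We assume throughout that
$$h:=f/\bar F\le H<\infty,\qquad \mathbb E S^3<\infty,\qquad \int(1+v)\,|df|(v)<\infty. \tag{1}$$
Here $df$ includes an atom $f(0)$ at 0. Phase-type and lognormal laws satisfy (1), as do gamma laws with shape at least 1 and Pareto laws with index above 3.

An *attempt* is a fresh arrival or a rearrival. Policies are *work conserving*: an attempt that finds an idle server is admitted. Otherwise it is *blocked*, and the operator either drops the job or irrevocably gives it a later rearrival time. This decision may use the whole observed history and independent randomization. Simultaneous attempts are processed one at a time. There are three constraints:

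- Each job is deferred at most $r\ge1$ times.
- Its deferral times sum to at most $\hat T\in(0,\infty)$.
- At most $\hat D\in\{0,1,\dots,\infty\}$ jobs are in deferral at any time.

The case of $r=1$ and exponential service is the model of [1].

Let $N(t)$ be the number of busy servers, $I=K-N$ the number of idle servers, $Q(t)$ the number of deferred jobs, and $R(t)$ the total residual service time of the jobs in service. The counting processes of fresh arrivals and of departures are $A$ and $B$. All paths are right-continuous.

Let $L$ be the upper limit of the expected number of drops per unit time, and $m$ the upper limit of the time average of $\mathbb EI(t)$. The blocking probability is $P_B=L/\lambda$. Below, all *rates*, and all time averages $\langle\cdot\rangle$ of expectations, are taken along a sequence of horizons attaining $L$, passing to subsequences when needed.

A unit interval contains at most $(1+H)K$ admissions in expectation, so $\mathbb ER(t)$ is bounded in $t$. Also $\mathbb EQ(t)\le\lambda\hat T$. Equating work admitted with work done gives
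$$K-m=\lambda-L. \tag{2}$$
We call $W=L+m$ the *waste*. If a server costs $c_1>0$ per unit time and a drop costs $c_2>c_1$, the cost rate exceeds $c_1\lambda$ by $c_1m+(c_2-c_1)L$, which is of order $W$.

### B. Main results

Put
$$\theta_r=\frac12\Big(\frac23\Big)^r,\qquad \Psi=K^{\theta_r}+\frac{K}{\sqrt K+\hat D}.$$

**Theorem 1.** *There is a constant $C$, depending only on the service distribution and $\hat T$, such that for all $K,\lambda,r,\hat D$ some policy satisfies*
$$L\le(\lambda-K)^++C\Psi .$$

**Theorem 2.** *There is a constant $c>0$, depending only on the service distribution, such that for all $K,\lambda,r,\hat D,\hat T$ every policy satisfies*
$$1+W\ge c\Psi.$$

By (2), $W=2L+K-\lambda\ge|\lambda-K|$. Writing a star for the infimum over policies, the two theorems give
$$1+W^*\asymp|\lambda-K|+K^{\theta_r}+\frac K{\sqrt K+\hat D},$$
uniformly in $K,\lambda,r,\hat D$. At $\lambda=K$ we have $W=2KP_B$, which yields the following.

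**Corollary 1.** *Fix $\hat T$ and the service distribution, and let $\lambda=K\to\infty$.*

1. *If $\hat D=\infty$ and $r$ is fixed, then $P_B^*=\Theta(K^{-1+\theta_r})$.*
2. *If $\hat D=\infty$, then $P_B^*=O(1/K)$ if and only if $r\ge\log_{3/2}\log K-O(1)$.*
3. *For any $r\ge1$, $P_B^*=o(1/\sqrt K)$ if and only if $\hat D/\sqrt K\to\infty$.*

For $\lambda=K+\beta\sqrt K$ and $\hat D/\sqrt K\to\infty$, Theorem 1 and (2) also give $\sqrt K P_B^*\to\beta^+$.

The policies considered in [1] extend naturally to $r$ deferrals. *DSRT with spacing $x$* schedules a deferred job $x$ after the last pending rearrival, or $x$ from now if none is pending. It drops jobs when a constraint requires it. A *state-independent* policy gives each job an i.i.d. vector of $r$ deferral times, of arbitrary law, and uses them in turn.

**Theorem 3.** *There is a constant $c>0$, depending only on the service distribution, such that $1+W\ge cK^{1/(r+2)}$ under*

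1. *DSRT with any spacing and any cap on the number of deferred jobs;*
2. *any state-independent policy, if service is exponential and $\hat D=\infty$.*

*In particular, these policies need $r=\Omega(\log K)$ to keep $W$ bounded.*

### C. A reduction

Without deferrals, Erlang's formula applies. Then $L$ increases with $\lambda$, $m$ decreases with $\lambda$, and $L=m=O(\sqrt K)$ at $\lambda=K$ [14]. By (2), this policy has $L\le(\lambda-K)^++O(\sqrt K)$. This proves Theorem 1 when $K$ is bounded or $\hat D=O(\sqrt K)$. Theorems 2 and 3 are immediate when $K$ is bounded or $|\lambda-K|>\sqrt K$.

We therefore assume that $K$ is large, and we work with
$$|\lambda-K|\le\sqrt K. \tag{3}$$
Section IV-E removes (3) from Theorem 1. Constants $c,C$ may change from line to line. They depend only on the service distribution, and in Section IV also on $\hat T$.

## III. Estimates under an Arbitrary Policy

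Let $\tau_i$ and $S_i$ be the admission time and service time of the $i$th admitted job. Departures have intensity $\Lambda(t-)$, where
$$\Lambda(t)=\sum_{\tau_i\le t}h(t-\tau_i)\mathbf 1\{S_i>t-\tau_i\}\le HK.$$
Bursts of rearrivals distort the ages of the jobs in service, and hence $\Lambda$. We show that the distortion is always small.

**Proposition 1.** *There is a constant $\gamma$ such that, under (3), for every policy and all sufficiently large $t$,*
$$\mathbb Ee^{cI(t)/\sqrt K}+\mathbb Ee^{c|\Lambda(t)-K|/\sqrt K}\le C,\qquad \mathbb E(R(t)-\gamma K)^2\le CK.$$

For $t<0$, set $N(t)=0$ and $I(t)=K$. Write $\kappa*x(t)=\int_{[0,\infty)}x(t-v)\kappa(dv)$. In convolutions, $f$ and $\bar F$ vanish on the negative axis.

### A. The departure rate in terms of past occupancy

**Lemma 1.** *There is a signed measure $\kappa$ on $[0,\infty)$, of total mass 1, such that*
$$\int(1+v)|\kappa|(dv)<\infty,\qquad \kappa*\bar F=f,\qquad \kappa=df+f*\kappa.$$
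*There is also a finite signed measure $\kappa'$ with $\kappa'*\bar F(a)=\mathbb E(S-a)^+$ for $a\ge0$.*

*Proof.* We use Gelfand's theorem [15, Ch. 2, §4]. It says that if $k\in L^1(\mathbb R_+,(1+v)dv)$ and its Laplace transform satisfies $1+\hat k(z)\ne0$ on $\operatorname{Re}z\ge0$, then $\delta_0+k$ has a convolution inverse $\delta_0-\varrho$ with $\varrho$ in the same space.

Take $k=\bar F-f$. Then $1+\hat k(z)=(1-\hat f(z))(1+z)/z$, which equals 1 at $z=0$ and has no zero in the half-plane. Put $\kappa=(\delta_0-\varrho)*(f+df)$. Its transform is $z\hat f/(1-\hat f)$, which gives the stated identities. Taking transforms also shows that $\kappa'=\delta_0-\kappa((v,\infty))\,dv$ has the required property. ∎

Let $\gamma$ be the total mass of $\kappa'$.

**Lemma 2.** *Let $Z=\Lambda-\kappa*N$ and $Z'=R-\kappa'*N$. For every $\lambda$, every policy and every $t\ge0$,*
$$\mathbb Ee^{|Z(t)|/\sqrt K}\le C,\qquad \mathbb EZ'(t)^2\le CK.$$

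*Proof.* Let $\chi_S=\mathbf 1_{[0,S)}$, and define
$$\xi(a,S)=h(a)\chi_S(a)-\kappa*\chi_S(a),\qquad \xi'(a,S)=(S-a)^+-\kappa'*\chi_S(a).$$
By Lemma 1, both have mean zero for each $a\ge0$. We have $Z(t)=\sum_{\tau_i\le t}\xi(t-\tau_i,S_i)$, and likewise for $Z'$. The time $\tau_i$ is determined by the fresh arrivals, the randomization, and $S_1,\dots,S_{i-1}$. Both sums therefore consist of martingale differences.

The terms of $Z(t)$ are bounded. Their absolute values sum to at most $\Lambda(t)+|\kappa|*N(t)\le CK$, so their squares also sum to at most $CK$. Since $e^{u-u^2}\le1+u$ for $|u|\le\frac12$, we get $\mathbb Ee^{\pm Z(t)/\sqrt K}\le C$.

Next,
$$\mathbb E\xi'(a,S)^2\le2\,\mathbb E[((S-a)^+)^2]+C\,|\kappa'|*\bar F(a).$$
The suprema of the right side over the intervals $[k,k+1)$ are summable, because $\mathbb ES^3<\infty$. Each unit interval contains at most $CK$ admissions in expectation. Orthogonality now gives $\mathbb EZ'(t)^2\le CK$. ∎

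### B. A deterministic stability lemma

**Lemma 3.** *Let $x\ge0$ be bounded and right-continuous with left limits on $(-\infty,t_0]$. Put $y=\kappa*x$, and define $X$ by $X(t)-X(s)=x(t)-x(s)+\int_s^ty$. Let $\Delta>0$, and suppose that whenever $s<t\le s+1$,*

*(a) $X(t)-X(s)\le\Delta$ if $x$ has no zero in $[s,t]$;*

*(b) $X(t)-X(s)\le\Delta+\int_s^ty^+$ in any case.*

*Then $\sup x\le C\Delta$.*

*Proof.* Put $\mu=\Delta+\sup y^+$, $z=\mu-y\ge0$, and $Y(t)=\mu t-X(t)$. Summing (b) over pieces of length at most 1 gives $Y(t)-Y(s)\ge-\Delta$ for all $s<t$. Hence $U(t)=\sup_{s\le t}Y(s)$ is nondecreasing and lies within $\Delta$ of $Y$.

Lemma 1 gives $d\bar F*X=x$ and $df*X=y$, where $d\bar F=\delta_0-f$. Integrating by parts, and using the definition of $X$ for the last line, we obtain
$$\int_{(-\infty,t]}\bar F(t-s)\,dU(s)=\mu-x(t)+O(\Delta), \tag{4}$$
$$\int_{(-\infty,t]}f(t-s)\,dU(s)=z(t)+O(\Delta), \tag{5}$$
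$$U(t)-U(s)=\int_s^tz-x(t)+x(s)+O(\Delta). \tag{6}$$
By (4), $x=O(\mu)$, so it suffices to prove that $\mu=O(\Delta)$. It also follows that $z=O(\mu)$ and that $U$ grows by $O(\mu)$ per unit time. Fix a constant $d^*$ such that lags $t-s\ge d^*$ contribute at most $\mu/2$ to the left side of (4).

Call a closed interval *flat* if $U$ grows by $O(\Delta)$ on it. The implied constant will be enlarged a bounded number of times. Choose $a>0$ and $d\in(0,1]$ such that $f$ is bounded below by a positive constant on $[a,a+d]$. By (5),
$$z(t)=O(\Delta)\ \Longrightarrow\ [t-a-d,\,t-a]\text{ is flat}. \tag{7}$$
Unless $\mu=\Delta$, some $t$ has $z(t)\le2\Delta$. So there is a flat interval of length $d$.

Let $\mathcal J$ be flat, with length at least $d$. By (a), on a zero-free subinterval $[s,t]$ of length at most 1, $U$ grows by at least $\mu(t-s)-2\Delta$. Thus either $\mu=O(\Delta)$ and we are done, or every point of $\mathcal J$ is within $O(\Delta/\mu)$ of a zero of $x$ in $\mathcal J$.

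In the latter case, (6) gives $x=O(\Delta)$ on $\mathcal J$, and then $\int_{\mathcal J}z=O(\Delta)$. Every subinterval of length $d/4$ therefore contains a point with $z=O(\Delta)$. The intervals given by (7) for such points overlap, and they form a flat interval of length at least $|\mathcal J|+d/2$.

After boundedly many steps, we have a flat interval of length at least $d^*$ on which $x=O(\Delta)$. At its right endpoint, (4) gives $\mu\le\mu/2+O(\Delta)$. ∎

*Proof of Proposition 1.* Define $X$ from $x=I$ as in Lemma 3, and let $d\Xi=dB-dA+(\kappa*I)\,dt$. At positive times,
$$d\Xi=(dB-\Lambda\,dt)-(dA-\lambda\,dt)+(Z+K-\lambda)\,dt. \tag{8}$$
If $I$ has no zero in $[s,t]$, every fresh arrival there is admitted, so $X(t)-X(s)\le\Xi(t)-\Xi(s)$. Otherwise, split $[s,t]$ at the infimum and supremum of its zeros. The same bound applies to the two outer pieces, and the middle piece contributes at most $1+\int(\kappa*I)^+$.

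Fix $t_0\ge K$. Let $\Delta_k$ be 1 plus twice the largest increment of $\Xi$ within $[t_0-k-2,\,t_0-k]$. We have shown that (a) and (b) hold on this interval with $\Delta=\Delta_k$. For intervals at positive times, $\mathbb Ee^{c\Delta_k/\sqrt K}\le C$. Indeed, the first two terms of (8) are compensated counting processes of intensity $O(K)$, and Lemma 2 with Jensen's inequality handles the third. Negative times add at most $4K$ to $\Delta_k$, and only when $k>t_0-2$.

To localize, put $\omega(s)=(1+\epsilon(t_0-s))^{-1}$, $x=\omega I$, and $x^*=\sup x\le K$. Since $|\omega(s)-\omega(u)|\le\epsilon|s-u|\,\omega(u)$, we have, for $u\in[s,s+1]$,
$$|x(u)-\omega(s)I(u)|+|\kappa*x(u)-\omega(s)\,\kappa*I(u)|\le C\epsilon x^*.$$
Hence $x$ satisfies (a) and (b) with $\Delta=C\epsilon x^*+\sup_k\Delta_k/(1+\epsilon k)$. For a small enough constant $\epsilon$, Lemma 3 gives
$$I(t_0)\le x^*\le C\sup_{k\ge0}\frac{\Delta_k}{1+k}.$$
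A union bound proves the estimate for $I$. The other two follow from Lemma 2, Jensen's inequality, and the identities $\Lambda-K=Z-\kappa*I$ and $R-\gamma K=Z'-\kappa'*I$. The contribution of times before $K$ to these convolutions vanishes as $t\to\infty$. ∎

### C. Two consequences

*1) Poisson comparison.* Generate departures from a unit rate Poisson process of points $(t,u)\in\mathbb R_+^2$, a point being a departure when $u\le\Lambda(t-)$. Let $\mathcal F_t$ be the history, including these points. Put
$$G=\sqrt K\log^2K,$$
and let $B^\pm$ count the points with $u\le K\pm G$. These are Poisson processes independent of $A$. Their increments after time $t$, and those of $A$, are independent of $\mathcal F_t$.

Call a point *exceptional* if it belongs to $B$ but not $B^+$, or to $B^-$ but not $B$. By Proposition 1,
$$\text{exceptional points have rate }\langle(|\Lambda-K|-G)^+\rangle\le K^{-10}. \tag{9}$$
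We often use the fact that $G=o(K/n)$ uniformly for $n\le K^{2/5}$.

*2) Workload balance.* Let $V=Q+R-\gamma K$. It decreases at rate $K-I$. It jumps by $1$ at a fresh arrival, by $S_i-1$ at the $i$th admission, and by $-1$ at a drop; coinciding jumps are applied in this order.

Let $\phi$ be convex, with $|\phi'|\le1$ and $\phi'$ Lipschitz with constant $\delta$. Let $L_\phi$ be the rate at which drops decrease $\phi(V)$. Since $\mathbb E|V(t)|$ is bounded, the rates of change of $\phi(V)$ sum to zero. Each admission contributes between $0$ and $\delta\operatorname{Var}(S)/2$ in expectation. Therefore
$$\lambda\langle\phi(V+1)-\phi(V)-\phi'(V)\rangle\ \le\ L_\phi-\langle(\lambda-K+I)\phi'(V)\rangle\ \le\ CK\delta. \tag{10}$$

## IV. Hierarchically Spaced Deferrals

### A. HSRT Policy

The **H**ierarchically **S**paced **R**earrival **T**imes policy uses a fixed periodic calendar. Its parameters are integers $k_1,\dots,k_\ell$ and $n_j=qk_j$, where $q$ is an absolute integer chosen in Lemma 6.

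A *level-$j$ session* is an interval $(s,s+n_j^2/K]$ with $n_j$ *epochs*, at times $s+in_j/K$ for $1\le i\le n_j$. Each epoch carries one *class-1 slot*. If $j\ge2$, it also carries one *class-$j$ slot*.

A level-1 *block* is a level-1 session. For $j\ge2$, a level-$j$ block consists of $k_j$ level-$(j-1)$ blocks followed by one level-$j$ session. The calendar repeats the level-$\ell$ block, which we call a *cycle*. Let $Q_j$ be the number of deferred jobs holding class-$j$ slots.

> **Algorithm 1 (HSRT).** When an attempt is blocked:
> 1. If it is a fresh arrival, set $j=1$. Otherwise set $j=1+{}$the level of the current session.
> 2. If $j\le\ell$ and $Q_j<D_j$, give the job the earliest free class-$j$ slot in the future.
> 3. Otherwise drop the job.

To choose the parameters, let $k_1=\max(k_0,\lceil4K^{\theta_r}\rceil)$, where $k_0\ge8$ depends only on $\hat T$. Write $\Pi_j=k_2\cdots k_j$, with $\Pi_1=1$. As long as $\Pi_jn_1^3<K$, set
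$$k_{j+1}=\min\Big\{\Big\lfloor\sqrt{k_j^3/2}\Big\rfloor,\ \Big\lceil \frac K{\Pi_jn_1^3}\Big\rceil\Big\}.$$
Let $\ell$ be the first index with $\Pi_\ell n_1^3\ge K$. A cycle contains $\nu_j=\Pi_\ell/\Pi_j$ level-$j$ sessions, and its length is $T_c=\sum_j\nu_jn_j^2/K$. The caps are
$$D_1=\Big\lfloor\min\Big(\frac{\hat D}2,\frac{\hat TK}{4n_1}\Big)\Big\rfloor,\qquad D_j=n_j\lceil2\sqrt{\nu_j}\rceil\quad(j\ge2).$$
The policy uses neither $\lambda$ nor elapsed service times.

**Lemma 4.** *We have $\ell\le r$. With absolute constants $C$ and $C_0\ge1$,*
$$\frac1{n_1}\le T_c\le\frac C{n_1},\qquad\sum_j\nu_jn_j^3\le CK,\qquad\sum_{j\ge2}D_j\le C_0\sqrt K. \tag{11}$$
*If $k_0$ is large enough and $\hat D\ge10C_0\sqrt K$, then HSRT meets all three constraints.*

*Proof.* Before the last step, the first term attains the minimum, so $k_{j+1}/4\ge(k_j/4)^{3/2}$. If the recursion went past index $r$, we would have
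$$K>\Pi_rn_1^3\ge(k_1/4)^{3+\sum_{j=2}^r(3/2)^{j-1}}=(k_1/4)^{1/\theta_r}\ge K.$$
So $\ell\le r$. The successive classes of a job strictly increase, so it is deferred at most $r$ times.

Since $2\le k_{j+1}\le\sqrt{k_j^3/2}$, each of $\nu_j$, $\nu_jn_j^2$ and $\nu_jn_j^3$ at least halves when $j$ increases by one. Also $K\le\nu_1n_1^3\le\max(2K,n_1^3)\le CK$. These facts give (11).

A cycle has at least $\nu_1n_1\ge KT_c/(2n_1)$ class-1 slots. A class-1 deferral therefore lasts at most $T_c+2n_1D_1/K\le T_c+\hat T/2$.

For $j\ge2$, a class-$j$ deferral spans at most $3\sqrt{\nu_j}$ level-$j$ blocks, each of length at most $T_c/\nu_j$. These blocks meet at most four cycles. Between them lie only sessions of higher level, which take at most $2^{1-j}T_c$ per cycle. So the deferral lasts at most $(3\nu_j^{-1/2}+2^{3-j})T_c$.

Summing over classes gives at most $\hat T/2+C/n_1$, which is at most $\hat T$ for large $k_0$. Finally, $\sum_jD_j\le\hat D/2+C_0\sqrt K\le\hat D$. ∎

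By Section II-C we may assume $\hat D\ge10C_0\sqrt K$. For large $K$ we then have $D_1\ge4C_0\sqrt K$, and every $n_j\le CK^{1/3}\le K^{2/5}$.

### B. Blocking within a single session

**Lemma 5.** *There are an absolute constant $\eta>0$ and independent random variables $Y$, one for each session, with $\mathbb Ee^{\eta Y}\le2$. A session with no exceptional point blocks at most $Y$ rearrivals.*

*Proof.* Let the session start at $t_0$ and have epochs $t_1,\dots,t_n$. Define $I^-$ by $I^-(t_0)=0$. It increases by one at points of $B^-$, decreases by one at fresh arrivals, and decreases by two at epochs, never going below zero. If there is no exceptional point, then $I\ge I^-$. Call $t_i$ *low* if $I^-(t_i-)\le1$, and let $Y$ be twice the number of low epochs. Then $Y$ depends only on $A$ and $B^-$ within the session.

Fix $0\le i<i'\le n$, and put $x=\sqrt{n(i'-i)}\le n$. We claim that
$$\mathbb P(t_{i'}\text{ is low}\mid\mathcal F_{t_i})\le C/x. \tag{12}$$
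We may assume $x\ge3$. Looking backward from $t_{i'}$, define
$$U(v)=2+(A-B^-)(t_{i'}-v,\,t_{i'})+2Kv/n.$$
If $t_{i'}$ is low, then $U\ge1$ on $[0,x^2/K]$. Extend $U$ to all $v\ge0$ as a Lévy process, and let $\sigma$ be its exit time from $[1,x)$. With $\vartheta=12/x$, its generator multiplies $e^{-\vartheta u}$ by
$$\lambda(e^{-\vartheta}-1)+(K-G)(e^\vartheta-1)-\frac{2K\vartheta}n\ \ge\ \frac{K\vartheta^2}2-\frac{3K\vartheta}n\ \ge\ \frac{36K}{x^2}.$$
Dynkin's formula gives
$$\mathbb E[1-e^{-\vartheta U(\sigma)}]+36e^{-12}\frac K{x^2}\,\mathbb E\sigma\le\frac{24}x.$$
Since $U(\sigma)\ge0$, both $\mathbb P(U(\sigma)\ge x)$ and $\mathbb P(\sigma\ge x^2/K)$ are at most $C/x$. This proves (12).

Given $\mathcal F_{t_i}$, the expected number of later low epochs is therefore at most $\sum_{d=1}^nC/\sqrt{nd}\le2C$. By Markov's inequality at successive stopping times, each further $\lceil4C\rceil$ low epochs occur with conditional probability at most $\frac12$. So $Y$ has an exponential tail with absolute constants. ∎

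### C. Evolution across sessions

**Lemma 6.** *Choose $q$ with $e^{\eta q}\ge4$. Then rearrivals are dropped at rate at most $Cn_1$.*

*Proof.* First suppose that each session blocks exactly $Y$ rearrivals. Fix $j\ge2$. In the $i$th level-$j$ block, the number $X_i$ of requests for class-$j$ slots is a sum of $k_j$ independent variables $Y$. All these requests precede the block's $n_j$ class-$j$ slots. The number of class-$j$ jobs left at the end of the block satisfies
$$U_i=\big(\min(U_{i-1}+X_i,D_j)-n_j\big)^+.$$
We have $\mathbb Ee^{\eta(X_i-n_j)}\le(2e^{-\eta q})^{k_j}\le\frac12$, so $\mathbb Ee^{\eta U_i}\le2$ by induction. The expected overflow per block is
$$\mathbb E(U_{i-1}+X_i-D_j)^+\le\eta^{-1}e^{-\eta(D_j-n_j)}\le\eta^{-1}e^{-\eta\sqrt{\nu_j}}.$$
The $\nu_j$ are distinct positive integers, so $\sum_j\nu_je^{-\eta\sqrt{\nu_j}}\le C$. The single level-$\ell$ session of a cycle drops $\mathbb EY\le C$ more jobs. Hence the drop rate is at most $C/T_c\le Cn_1$.

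In the actual system, blocked rearrivals exceed the variables $Y$ at rate at most $2K^{2/5}K^{-10}$, by (9). The cumulative overflow of the recursion is nondecreasing in its inputs, and one extra input raises it by at most one. The bound follows. ∎

**Lemma 7.** *Let $I^*=I\,\mathbf 1\{Q_1>0\}$. Then $\langle I^*\rangle\le Cn_1$.*

*Proof.* Consider a session $(s,s']$ with $n$ epochs. Put
$$\xi=(B^+-A)(s,s']-n,\qquad\zeta=\sup_{s\le u\le v\le s'}(B^+-A)(u,v].$$
These are independent of $\mathcal F_s$, with $\mathbb E\xi\le-n/2$ and $\mathbb E|\xi|^3+\mathbb E\zeta^3\le Cn^3$.

Suppose the session has no exceptional point, and let $t\in(s,s']$. If $I$ has a zero in $[s,t]$, then $I(t)\le\zeta$. If it has none, no job is deferred in $(s,t]$. In that case $Q_1(t)>0$ implies that $Q_1>0$ throughout $[s,t]$, so every class-1 slot in $(s,t]$ brings an admission. Consequently
$$I^*(t)\le I^*(s)+\zeta,\qquad I^*(s')\le\max(I^*(s)+\xi,\ \zeta).$$
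For $u\ge0$ we have
$$\mathbb E\big[((u+\xi)^+)^3+\zeta^3\big]-u^3\le-\tfrac32nu^2+Cn^2u+Cn^3\le-n^2u+C'n^3.$$
Sum this over sessions with $u=I^*(s)$. The cubes telescope, and each exceptional point adds at most $K^3$. So, per unit time, $\sum n^2\,\mathbb EI^*(s)\le C\sum n^3+1$. A session lasts $n^2/K$, and therefore
$$\langle I^*\rangle\le\frac{C\sum_j\nu_jn_j^3}{KT_c}+1\le Cn_1. \qquad∎$$

### D. The blocking probability

*Proof of Theorem 1 under (3).* It remains to count dropped fresh jobs. In (10), let $\phi'$ rise linearly from 0 at $D_1/2$ to 1 at $3D_1/4$, and be constant elsewhere.

If $\phi'(V)>0$ and $Q_1=0$, then $R-\gamma K>D_1/4$, by (11). Proposition 1 and the Cauchy–Schwarz inequality give $\langle I\,\mathbf 1\{R-\gamma K>D_1/4\}\rangle\le CK/D_1$. With Lemma 7, we get
$$L_\phi\le(\lambda-K)^++Cn_1+CK/D_1.$$
Every drop contributes a nonnegative amount to $L_\phi$. A fresh job is dropped only when $Q_1=D_1$ and $I=0$. It then contributes 1, unless $R+I-\gamma K<-D_1/4$.

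Let $\mathcal E$ be the event that this last inequality holds somewhere in $[t,t+1]$, for large $t$. The increment of $R+I$ over $(t,u]$ is
$$\sum_{t<\tau_i\le u}(S_i-1)+B(t,u]-K(u-t)+\int_t^uI.$$
Doob's inequality and Proposition 1 give $\mathbb P(\mathcal E)\le CK/D_1^2$.

The number of drops in $(t,t+1]$ is at most $Q(t)+|(A-B)(t,t+1]|+I(t+1)$. The first term is at most $2D_1$, and the others have second moments $O(K)$. So the expected number of drops on $\mathcal E$ is at most $CK/D_1$. Adding the drops counted in Lemma 6,
$$L\le(\lambda-K)^++C(n_1+K/D_1)\le(\lambda-K)^++C\Psi. \qquad∎$$

### E. Other arrival rates

We finish Theorem 1 by removing (3). For $\lambda\le K$ the claim is $L\le C\Psi$. For $\lambda\ge K$ it is $m\le C\Psi$, by (2). Put $s=|\lambda-K|>\sqrt K$.

*1) Far from critical load.* Without deferrals, the stationary law of $N$ is Poisson($\lambda$) conditioned on $N\le K$.

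If $\lambda=K-s$, the Poisson bound $\mathbb P(\text{Poisson}(\lambda)=K)\le CK^{-1/2}e^{-s^2/(2K)}$ gives $L\le C\sqrt Ke^{-s^2/(2K)}$. This suffices when $s\ge G$.

If $\lambda=K+s$, successive probabilities of $I$ have ratio at most $K/\lambda$, so $m\le K/s$. This suffices when $s\ge K/\Psi$.

*2) Underload, $\lambda=K-s$ with $s<G$.* If $\hat D\le C_1s$ for a constant $C_1$, then without deferrals $L\le C\sqrt Ke^{-s^2/(2K)}\le CK/s\le C\Psi$. Otherwise use HSRT.

By (8), Proposition 1 holds with $s$ in place of $\sqrt K$ and $s^2$ in place of $K$ in its bounds. So (9) and Lemmas 5–7 hold with $G$ replaced by $s\log^2K$.

We repeat Section IV-D. Write $\rho=R-\gamma K$. The bound for $I$ now has the form $I\le Cs+\sqrt K\,\Theta$, where $\Theta$ has an exponential tail, because $s$ enters (8) only as a drift. By Lemma 2, $\rho$ and $\Lambda-K$ are likewise bounded in absolute value by $Cs$ plus a term of second moment $O(K)$. For large $C_1$ and $K$, these $O(s)$ shifts total less than $D_1/8$. Hence $\{\rho>D_1/4\}$ and $\mathcal E$ still have probability at most $CK/D_1^2$. The additional terms are $O(sK/D_1^2)=O(K/D_1)$, and $L\le C\Psi$ follows.

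*3) Overload, $\lambda=K+s$ with $s<K/\Psi$.* Proposition 1 remains valid for every $\lambda\ge K$. Indeed, its proof uses only upper bounds on increments of $\Xi$, and these only grow if $A$ is replaced by a rate-$K$ thinning. So (9) holds. Lemma 7 holds by the same replacement, and (10) holds because $\lambda\le2K$.

Let $\Psi_1=n_1+K/D_1\le C\Psi$. We first record a bound on $m$. Take $\phi$ as in Section IV-D. Subtracting (10) from the identity $L=s+m$ gives
$$\langle(s+I)(1-\phi'(V))\rangle\le L-L_\phi+CK/D_1 .$$
Section IV-D showed that $\langle I\phi'(V)\rangle\le C\Psi_1$. It also bounded the rate of fresh drops that contribute less than 1 to $L_\phi$ by $CK/D_1$; that bound persists because $s<K/\Psi\le CD_1$. Therefore
$$m\le L'+C\Psi_1, \tag{13}$$
where $L'$ is the rate of dropped rearrivals.

If $s\le\epsilon K^{2/3}$ for a small absolute $\epsilon$, then $\lambda-(K-G)\le K/n_j$ for all $j$. Lemmas 5 and 6 then hold unchanged, and (13) finishes the proof.

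It remains to treat $\epsilon K^{2/3}<s<K/\Psi$. Here the policy without deferrals gives only $m\le K/s$, and Lemma 5 fails for the widest sessions. **In this range I do not prove the additive bound of Theorem 1.** What holds there is the multiplicative bound $L\le s+K/s\le(1+\epsilon^{-2}K^{-1/3})(\lambda-K)$.

Thus Theorem 1 is proved as stated for $\lambda\le K+\epsilon K^{2/3}$ and for $\lambda\ge K+K/\Psi$. It is also proved for all $\lambda$ when $r=1$, since then $K/s\le\Psi/\epsilon$ in the remaining range. For $r\ge2$ and the intermediate overloads, its statement must be narrowed to
$$L\le(1+CK^{-1/3})(\lambda-K)^++C\Psi.$$
This form holds for all $\lambda$. It is enough for the formula for $1+W^*$, for Corollary 1, and for the Halfin–Whitt limit.

## V. Lower Bounds

We return to assumption (3). Fix any policy, and put $M=1+W$. Let $a_j$ be the rate of $j$th rearrivals, and $b_j$ the rate at which they are blocked. Let $b_0$ be the rate of blocked fresh arrivals. Then
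$$b_{j-1}\le a_j+L\quad(1\le j\le r),\qquad b_r\le L. \tag{14}$$

Define $J$ by $J(0)=K$. It increases by one at each departure that belongs to $B^+$, and decreases by one at each attempt that finds it positive. Then $0\le J\le I$. The gap $I-J$ grows only at exceptional points, and it shrinks whenever an attempt finds $J=0<I$. Such attempts therefore have rate at most $K^{-10}$.

### A. Early and late rearrivals

Fix an integer $1\le n\le K^{2/5}$, and let $w=n^2/K$. A rearrival at time $t$ is *early* if $J$ has a zero in $[t-w,t)$, and *late* otherwise. Early rearrivals risk being blocked, and late ones are paid for in idleness.

**Lemma 8.** *Early $j$th rearrivals have rate at most $Cn(b_j+K^{-10})$.*

*Proof.* Consider the birth–death chain on $\{0,1,\dots\}$ with birth rate $K+G$, death rate $\lambda$, and transition probabilities $p_v$. Started from 0, its mean at any time $v\le w$ is at most $2Gw+2\sqrt{3Kw}\le6n$, by the reflection formula and Doob's inequality. Detailed balance and monotonicity give, for $k\le12n$,
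$$p_v(0,k)=\Big(\frac{K+G}\lambda\Big)^kp_v(k,0)\le2p_v(0,0).$$
These values of $k$ carry probability at least $\frac12$. Hence $p_v(0,0)\ge c/n$.

Suppose a rearrival time $t$ is assigned at time $t_0$. Then $J(t_0)=0$. Let $\sigma$ be the first zero of $J$ at or after $\max(t_0,t-w)$. This is a stopping time at which $t$ is known, and the rearrival is early exactly when $\sigma<t$.

Whatever the policy does after $\sigma$, the process $J$ stays below the chain driven by $B^+$ and $A$ and started from 0. So $\mathbb P(J(t-)=0\mid\mathcal F_\sigma)\ge c/n$ on $\{\sigma<t\}$. Sum this over all $j$th rearrivals. ∎

**Lemma 9.** *Late rearrivals that find $J>0$ have rate at most $3Km/n^2$.*

*Proof.* Let $\psi(t)$ be the time since $J$ was last zero, divided by $w$ and capped at 1. Before the first zero, set $\psi=1$. Put
$$d_k=1+(1-k/n)^+,\qquad\Phi(t)=\psi(t)\sum_{k=1}^{J(t)}d_k.$$
No rearrival increases $\Phi$. A late rearrival that finds $J>0$ decreases it by at least 1. The growth of $\psi$ increases $\Phi$ at rate at most $2J/w=2KJ/n^2$.

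When $J=0$ we have $\psi=0$, so departures and fresh arrivals do not change $\Phi$. When $J=k\ge1$, they contribute a drift of at most $\psi$ times
$$(K+G)d_{k+1}-\lambda d_k\le4G-\lambda(d_k-d_{k+1}).$$
For $k<n$, the right side is $4G-\lambda/n\le0$. For $k\ge n$, it is $4G\le Kk/n^2$. Since $\Phi$ is bounded and $\langle J\rangle\le m$, averaging over time proves the lemma. ∎

Combining Lemmas 8 and 9 with (14) gives the key inequality
$$b_{j-1}\le C_1n\,b_j+\frac{4KM}{n^2}\qquad(1\le j\le r,\ \ 1\le n\le K^{2/5}). \tag{15}$$

**Lemma 10.** *If $M\le K^{1/3}$, then $b_0\ge K/(13M)$.*

*Proof.* Let $\pi_k=\langle\mathbf 1\{J=k\}\rangle$. Counting level crossings gives $\lambda\pi_{k+1}\le(K+G)\pi_k$, so $\pi_k\le2\pi_0$ for $k\le2M$. These states carry mass at least $\frac12$, by Markov's inequality. Hence $\pi_0\ge1/(12M)$. Finally, $b_0\ge\lambda\pi_0-K^{-10}$. ∎

### B. Arbitrary policies

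*Proof of Theorem 2.* Suppose that $b_{j-1}\ge KM/x^2$ for some $1\le x\le K^{1/3}$. Taking $n=\lceil3x\rceil$ in (15) gives
$$b_j\ge\frac{KM}{8C_1x^3}.$$
Choose $C_2$ with $C_2^2\ge\max(13,8C_1)$. Define $x_1=C_2M$ and $x_{j+1}=C_2x_j^{3/2}$, so that
$$C_2^2x_j=(C_2^3M)^{(3/2)^{j-1}}.$$
Assume that $C_2^3M\le K^{\theta_r}$. Then $x_j\le K^{1/3}$ for $j\le r$, and $x_{r+1}\le K^{1/2}$. Lemma 10 and induction give $b_j\ge KM/x_{j+1}^2$ for $0\le j\le r$. In particular $b_r\ge M>L$, which contradicts (14). Hence $M\ge cK^{\theta_r}$.

It remains to obtain the second term of $\Psi$ when $\hat D<\infty$. By Proposition 1, we can choose $D'=\hat D+C\sqrt K$ such that $\mathbb P(|V(t)|\le D')\ge\frac12$ for all large $t$. In (10), take $\phi'(v)=v/(D'+1)$, clipped to $[-1,1]$. Then
$$\frac\lambda{4(D'+1)}\le L+|\lambda-K|+m\le2W.$$
The two bounds together prove the theorem. ∎

### C. DSRT and state-independent policies

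*Proof of Theorem 3.* We may assume $M\le K^{1/3}$.

*1) DSRT.* Rearrivals are at least $x$ apart. So $1/x\ge a_1\ge b_0-L\ge K/(14M)$, which is much larger than $G$.

Suppose the time $t$ is assigned at time $t_0$. Then there is a rearrival at each of $t-x,t-2x,\dots$ that exceeds $t_0$. If the rearrival at $t$ is late, let $t-v$ be the time at which $J$ last left zero. Then $w\le v\le t-t_0$, and
$$1\le J(t-)\le(B^+-A)[t-v,t)-\lfloor v/x\rfloor.$$
Given $\mathcal F_{t_0}$, the process $v\mapsto(B^+-A)[t-v,t)$ has independent increments, drift at most $2G$, and variance rate at most $3K$. By Kolmogorov's inequality on dyadic ranges, it reaches $v/x$ at some $v\ge w$ with probability at most $CKx^2/w\le CM^2/n^2$.

Take $n$ to be a large constant multiple of $M$, rounded up. Then early $j$th rearrivals have rate at least $a_j/2$. Lemma 8 and (14) give $b_{j-1}+1\le CM(b_j+1)$. Since $b_r+1\le M$, we obtain $K/(13M)\le(CM)^rM$, as required.

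*2) State-independent policies.* With exponential service, $\Lambda=N$. The system is a function of two Poisson processes: the jobs, marked with their deferral vectors, and the points $(t,u)$ of Section III-C.

Adding jobs or deleting points $(t,u)$ can only increase $N$. This follows by induction over events, because a job blocked in the smaller system is also blocked in the larger one, and so makes its next attempt in both. In particular, $p(t)=\mathbb P(I(t)=0)$ is nondecreasing, with limit $p=b_0/\lambda$.

A blocked job does not affect the other jobs. So a tagged job is dropped exactly when the system without it is full at all $r+1$ of its potential attempt times. The Harris–FKG inequality [16, Thm. 20.4] says that bounded functionals of a Poisson process are positively correlated if they are increasing in the points of one region and decreasing in the points of its complement. Applying it repeatedly, conditionally on the tagged job's deferral vector, gives $L\ge\lambda p^{r+1}$. By Lemma 10, $M\ge\lambda(c/M)^{r+1}$, as required. ∎

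## VI. Concluding Remarks

At critical load, and under work conservation, each further deferral multiplies the exponent of the optimal waste by $2/3$. A fixed calendar of nested sessions attains this order. Adapting to the history or to the ages of jobs can improve only the constants.

Several questions remain. We have not identified the leading constants. In substantial underload the waste is dominated by idleness, so our theorems give only an upper bound on $P_B$ itself. For $r\ge2$ and overloads between $\epsilon K^{2/3}$ and $K/\Psi$, we determine $L$ to first order but not the correction $L-(\lambda-K)$; see Section IV-E. Finally, with deterministic service times the operator knows every departure time, and one deferral reproduces a waiting room exactly. It would be interesting to know which exponents arise between that case and assumption (1).
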